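# How Many Vehicles per Site Does Maximum-Profit Routing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much profit is lost in the Maximum-Profit Routing Problem when at most $k$ vehicles may visit each site. Suppose that no site supplies more than $\beta$ vehicle loads, and that an optimal unrestricted solution keeps at least a fraction $\mu\in(0,1)$ of its reward as profit. For constant supplies (MPRP-M), we determine exactly the worst-case ratio between the unrestricted and the restricted optimum. It tends to 1 as $\beta\to0$. For linearly growing supplies (MPRP-MVS), we show that the ratio is $1+\Theta\big((\beta/\mu+\log(2/\mu))/k\big)$, for all $k$, $\beta$ and $\mu$. Thus growth adds a logarithmic term that persists however small the sites are. The upper bounds hold in every metric, and the lower bounds hold on a line.

## 1 Introduction

Take a depot and $n$ *sites* in the plane, not necessarily at distinct points. Site $S_i$ is open during $[s_i,e_i]\subseteq[0,T]$ and supplies up to $q_i$ units of a product of unit price. There are $m$ vehicles of capacity $Q$. A vehicle that is used leaves the depot at some time $t\ge0$, travels at unit speed, may wait, and ends at the depot. It visits each site at most once, while the site is open. It may pick up any amount there, provided that the total removed from $S_i$ by time $t$ never exceeds $q_i(t)$.

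Following Armaselu [4], we consider two versions. In MPRP-M, the supply is constant: $q_i(t)=q_i$. In MPRP-MVS, it grows linearly: $q_i(t)=q_i(t-s_i)/(e_i-s_i)$. The *reward* of a solution is the quantity collected, and its *profit* is the reward minus the distance travelled.

Both versions let the whole fleet call at one site, whereas the original problem allows a single vehicle. A supplier may well accept a few calls, but not arbitrarily many. We therefore ask how many vehicles per site are needed to obtain nearly all of the profit.

A *$k$-solution* sends at most $k$ vehicles to each site. Let $OPT_k$ be the largest profit of a $k$-solution, and let $OPT=OPT_m$. For $\beta>0$ and $0<\mu<1$, a *$(\beta,\mu)$-instance* is one in which

- $q_i\le\beta Q$ for every $i$, and
- some optimal unrestricted solution has profit $P>0$ and reward $R$ with $P\ge\mu R$.

We call $\mu$ the *margin*. Denote by $G^{M}_k(\beta,\mu)$ and $G^{MVS}_k(\beta,\mu)$ the supremum of $OPT/OPT_k$ over the $(\beta,\mu)$-instances of the two versions, with any $n$ and $m$. Throughout, $L=\log_2(2/\mu)$.

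### 1.1 Related work

Armaselu and Daescu [5] introduced the problem with one vehicle per site, and Armaselu [3] added growing supplies. The paper [4] treats multiple vehicles per site. It states a reduction from MPRP-M to the single-visit problem that loses a factor of 4, assuming at one step that supplies are large compared with $T$. We show that the two optima are within a factor of 4 on all $(\beta,\mu)$-instances exactly when $\mu\ge\beta/4$. We do not use the results of these papers.

The value of sharing customers has been studied for other objectives. Archetti, Savelsbergh and Speranza [2] proved that split deliveries save at most half of the routing cost. Archetti et al. [1] analyzed split deliveries and incomplete service in capacitated team orienteering, where splitting can double the reward. Wang, Golden and Gulczynski [11] gave tight bounds when each delivery must have a minimum size. In these bounds, travel cost is not subtracted from a reward, and quantities do not change in time. Split deliveries with a net profit objective have been treated heuristically by Caspar [6]. We know of no earlier tight bounds for the ratios defined above.

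The closest technical work concerns budgeted allocation. Chakrabarty and Goel [7] and Srinivasan [10] round the natural linear program, and retain a fraction $1-\beta/4$ of its value when bids are at most $\beta\le1$ times the budgets. Without travel costs, our upper bound for constant supplies follows from this by cutting each site into $k$ parts. Our Lemma 2 uses the dependent rounding of Gandhi et al. [9]. The sampling and rejection of bids in Lemma 6 is in the spirit of contention resolution schemes [8].

### 1.2 Our contributions

For constant supplies, Theorem 1 gives

$$G_k^M(\beta,\mu)=\frac1{f(k\mu/\beta)},\qquad f(z)=\begin{cases}z,&0<z\le 1/2,\\ 1-\dfrac1{4z},&z\ge1/2.\end{cases}$$

For growing supplies, Theorem 2, our main result, gives

$$G_k^{MVS}(\beta,\mu)=1+\Theta\!\left(\frac{\beta/\mu+L}{k}\right)$$

with absolute constants. Neither bound depends on $n$, $m$ or $T$.

The two versions differ most when sites are small. With constant supplies, sharing is then almost worthless. With growing supplies, it can still multiply the profit by $\Theta(L)$. The reason is that a vehicle arriving early finds little at each site and must visit many sites. This can happen again at each doubling of the supply.

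The difficulty in the upper bounds is that a full vehicle may lose all its profit by missing a fraction $\mu$ of its load. We avoid this by cancelling some vehicles entirely and using the supply they leave behind to serve the others with few visits.

Section 2 treats MPRP-M and Section 3 treats MPRP-MVS. Section 4 lists open questions.

## 2 MPRP-M

We first fix notation for both versions. Scale quantities, distances and times so that $Q=1$. Start from an optimal solution with profit $P\ge\mu R$. Vehicle $j$ has load $\ell_j\le1$, route length $c_j$ and profit $\pi_j=\ell_j-c_j$.

All our upper bounds redistribute each site's supply among its original visitors. A vehicle that is offered nothing at a site skips it, and keeps its other visiting times by waiting. By the triangle inequality, this does not lengthen its route. A vehicle may also decline part of an offer, or stay at the depot. Hence, if vehicle $j$ is offered a total of $z$, it earns at least

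$$\varphi_j(z)=(\min\{z,1\}-c_j)^+,$$

where $x^+=\max\{x,0\}$. This function is nondecreasing and 1-Lipschitz.

**Lemma 1.** *Let $Z\ge0$ be a random variable with mean $\ell\le1$ that takes at most two values, at distance at most $\gamma$. Let $c\ge0$ and $\varphi(z)=(\min\{z,1\}-c)^+$. For every $\lambda\in[0,1]$,*

$$\mathbb E\,\varphi(Z)\ge\lambda(\ell-c)-\lambda^2\gamma\ell/4 .$$

*Proof.* We may assume that $\pi=\ell-c>0$. If $Z\le1$ always, then $\mathbb E\varphi(Z)\ge\pi$. Otherwise, $Z$ takes a value above 1 with some probability $t$, and a value $a\le1$ with probability $1-t$.

Put $\tau=t/\ell\ge t$. We have $1-c\ge1-c/\ell=\pi/\ell$ and $a-c\ge\pi-t\gamma$. Therefore

$$\mathbb E\varphi(Z)\ge\tau\pi+(1-t)(\pi-\tau\ell\gamma)^+ .$$

If $\tau\ge\lambda$, we are done. Otherwise $1-t\ge\lambda-\tau>0$, and the right side is at least

$$\lambda\pi-\tau(\lambda-\tau)\ell\gamma\ge\lambda\pi-\lambda^2\gamma\ell/4.\qquad\square$$

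A *lot* is a quantity at one site that is divided into shares held by vehicles.

**Lemma 2.** *Suppose that every lot has size at most $\gamma$, and that the shares of vehicle $j$ sum to $\ell'_j\le1$. Let $\lambda\in[0,1]$. Each lot can be given entirely to one of its shareholders so that the resulting totals $Z_j$ satisfy*

$$\sum_j\varphi_j(Z_j)\ge\lambda\sum_j(\ell'_j-c_j)-\frac{\lambda^2\gamma}{4}\sum_j\ell'_j .$$

*Proof.* Join a vehicle to a lot if its share lies strictly between 0 and the size of the lot. No lot has degree 1. So, while an edge exists, there is a cycle, or a path whose ends are vehicles of degree 1.

Alternately increase and decrease the shares along it at equal rates, until one reaches 0 or the size of its lot. Choose between the two directions at random, with probabilities that make the expected change zero. This removes an edge. It preserves the total of every lot and of every vehicle of degree at least 2.

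When vehicle $j$ first has degree at most 1, its total is still $\ell'_j$, and at most one of its shares can still change. Conditioned on the history up to then, $Z_j$ has mean $\ell'_j$ and takes at most two values, at distance at most $\gamma$. By Lemma 1, the claimed inequality holds in expectation, and hence for some outcome. $\square$

We will use the elementary facts

$$f(z)=\max_{0\le\lambda\le1}\Big(\lambda-\frac{\lambda^2}{4z}\Big),\qquad 1+\frac1{4z}\le\frac1{f(z)}\le1+\frac1z .\tag{1}$$

For the upper bound, cut the quantity collected at each site into $k$ equal lots, shared in the original proportions. Since supplies are constant, any assignment of these lots to their shareholders is feasible. Lemma 2, with $\gamma=\beta/k$ and the best $\lambda$, gives

$$OPT_k\ge\max_{0\le\lambda\le1}\Big(\lambda P-\frac{\lambda^2\beta R}{4k}\Big)\ge P\,f(k\mu/\beta).\tag{2}$$

We next describe the instances used for both lower bounds. Choose amounts $x_1,\dots,x_m\in(0,1)$ and times $0<t_1<\dots<t_m\le2$. Let $\zeta\in(0,1)$ be smaller than every $t_{j+1}-t_j$, and let $\eta>0$ be small. Put $D=(1-\mu)/2$, and call the instant $D+\eta t$ *local time* $t$. On a line, place:

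- the depot at $0$;
- a *pool* of equal sites at $D$, open during local time $[0,1]$, whose values $q_i$ sum to $\sum_jx_j$;
- for each $j$, a *store* of sites at $D-(4-t_j)\eta$, open during local time $[4-\zeta,4]$, whose values $q_i$ sum to $1-x_j$.

We use enough sites to have $q_i\le\beta$. The windows imply two properties:

**(A)** No vehicle visits two stores.

**(B)** A vehicle that visits store $j$ can visit the pool only up to local time $t_j$.

In the *reference solution*, vehicle $j$ takes $x_j$ evenly from the pool sites at local time $\min\{t_j,1\}$. It then empties store $j$ at local time 4 and returns. It carries 1 and travels $1-\mu$.

Suppose that this solution is feasible and that $8\eta\le\min_jx_j$. A vehicle that visits the pool earns at most $\mu$. A vehicle that visits only store $j$ earns at most $\mu+8\eta-x_j\le\mu$. Hence $OPT=m\mu$, and we have a $(\beta,\mu)$-instance.

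Define the *nominal profit* of a vehicle as $(\text{load}-(1-\mu))^+$, and let $\Pi$ be its sum over the fleet. The true profit of any solution is at most $\Pi+8m\eta$. Since we may let $\eta\to0$, it suffices to bound $\Pi$ independently of $\eta$.

**Lemma 3.** *Both $G^M_k(\beta,\mu)$ and $G^{MVS}_k(\beta,\mu)$ are at least $1/f(k\mu/\beta)$.*

*Proof.* Let every $x_j$ equal $d=\min\{\mu,\beta/(2k)\}$, and choose distinct times $t_j\in[1,2]$. Use $n_0=\lceil md/\beta\rceil$ pool sites. The reference solution is feasible in both versions.

In a $k$-solution, at most $kn_0$ vehicles visit the pool. By (A), each other vehicle has nominal profit at most $\mu-d$. Thus $\Pi\le m(\mu-d)+kn_0d$. As $m\to\infty$, this bound divided by $m\mu$ tends to

$$1-\frac d\mu\Big(1-\frac{kd}\beta\Big)=f(k\mu/\beta).\qquad\square$$

Combining (2) and Lemma 3 settles the case of constant supplies.

**Theorem 1.** *For every integer $k\ge1$, every $\beta>0$ and every $0<\mu<1$,*

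$$G^M_k(\beta,\mu)=1/f(k\mu/\beta).$$

## 3 MPRP-MVS

With growing supplies, a lot cannot be handed to an arbitrary shareholder, since it may not exist yet when that vehicle arrives. We use the following sufficient condition instead.

At a fixed site, list the positive pickups $x_1,\dots,x_r$ in time order, breaking ties arbitrarily, and put $b_j=x_1+\dots+x_j$. New offers $x'_1,\dots,x'_r\ge0$ are feasible whenever

$$x'_1+\dots+x'_j\le b_j\quad\text{for all }j.\tag{3}$$

### 3.1 Many vehicles per site

Cancelling a vehicle leaves a surplus for all later visitors of its sites. We show that random cancellations make this surplus double quickly, whatever the sizes of the pickups.

**Lemma 4.** *Cancel each vehicle independently with probability $\varepsilon\in(0,1/2]$, and fix a site. We can discard from its surviving pickups an amount of expectation at most $2\varepsilon\mu b_r$, and divide the rest into at most $5L/\varepsilon$ lots, so that every redistribution of each lot among its shareholders satisfies (3).*

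*Proof.* Scale the pickups so that $b_r=1$. Let $F_j$ be the total of the surviving pickups among the first $j$. A surviving vehicle $j$ owns the interval $(F_{j-1},F_j]$. For a parameter $\delta>0$, define the *surplus*

$$u_j=\delta+b_{j-1}-F_{j-1},$$

which is nondecreasing in $j$.

Discard $(0,\delta]$ and cut the rest of $(0,F_r]$ into lots from left to right. If a lot starts at $z<F_r$, its *first vehicle* is the survivor $j$ with $F_{j-1}\le z<F_j$. End the lot at $\min\{F_r,F_j+u_j\}$. Note that $F_j+u_j=b_j+\delta$.

Vehicles $1,\dots,j$ hold shares only in lots whose first vehicle is at most $j$. These lots lie in $(\delta,b_j+\delta]$, so (3) holds under every redistribution.

Every lot except the last is at least as long as the surplus of its first vehicle. Thus the choice $\delta=\varepsilon$ always gives at most $1/\varepsilon+1$ lots. We show that $\delta=\varepsilon\mu$ gives at most $5L/\varepsilon$ lots with probability at least $1-\mu$.

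Put

$$v_j=\frac{x_j}{u_j+x_j},\qquad M_j=\frac{\delta}{u_j}\exp\Big(\varepsilon\sum_{i<j}v_i\Big).$$

Given the cancellations before $j$, the expectation of $M_{j+1}/M_j$ is $(1-\varepsilon v_j)e^{\varepsilon v_j}\le1$. So $(M_j)$ is a nonnegative supermartingale with $M_1=1$. By Ville's maximal inequality, with probability at least $1-\mu$ we have $M_j<1/\mu$ for all $j$. In that event,

$$\sum_{i\le j}v_i\le\frac{2\ln(1/\mu)}\varepsilon+1\qquad\text{whenever }u_j<\varepsilon.\tag{4}$$

Let $j<j'$ be the first vehicles of consecutive lots, with $u_{j'}<\varepsilon$. Then $X=\sum_{j<i\le j'}x_i>u_j$. Either $u_{j'}>2u_j$, or

$$\sum_{j<i\le j'}v_i\ge\frac{X}{2u_j+X}>\frac13 .$$

The first case occurs at most $\log_2(1/\mu)$ times. By (4), the second occurs at most $6\ln(1/\mu)/\varepsilon+3$ times. At most $1/\varepsilon+1$ lots have a first vehicle with surplus at least $\varepsilon$. The number of lots is therefore at most

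$$\log_2(1/\mu)+\frac{6\ln(1/\mu)+1}{\varepsilon}+5\le\frac{5L}\varepsilon .$$

Use $\delta=\varepsilon\mu$ in this event, and $\delta=\varepsilon$ otherwise. The expected amount discarded is at most $2\varepsilon\mu$. $\square$

**Lemma 5.** *If $k\ge60L$, then $G_k^{MVS}(\beta,\mu)\le1+60L/k+8\beta/(k\mu)$.*

*Proof.* Apply Lemma 4 at every site, with the same cancellations and with $\varepsilon=10L/k\le1/6$. Let $\ell'_j$ be the remaining loads, and let $P'$ be the sum of $\ell'_j-c_j$ over the survivors. Then

$$\mathbb EP'\ge(1-\varepsilon)P-2\varepsilon\mu R\ge(1-3\varepsilon)P.$$

Fix an outcome with $P'\ge(1-3\varepsilon)P$. In particular, $R\le2P'/\mu$.

Each site has at most $k/2$ lots. Cut each lot into as few equal parts of size at most $\gamma=2\beta/k$ as possible, shared in the same proportions. This adds at most $\beta/\gamma=k/2$ lots per site. Lemma 2, applied to the survivors, now gives $OPT_k\ge P'f(k\mu/(4\beta))$. By (1),

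$$\frac P{OPT_k}\le(1+6\varepsilon)\Big(1+\frac{4\beta}{k\mu}\Big)\le1+\frac{60L}k+\frac{8\beta}{k\mu}.\qquad\square$$

### 3.2 Few vehicles per site

When $k$ is small, we keep only a fraction of the vehicles. Each tries to collect more than before where it can, to compensate for the sites it loses. We group vehicles by how much compensation is open to them, relative to their profit.

First delete all empty vehicles and all vehicles with $\pi_j<\mu\ell_j/2$. The remaining solution has profit at least $P/2$, and the rest of this subsection refers to it.

For a pickup of size $x$, let $a$ be the total of the earlier pickups at the same site, and put $w=\min\{x,a\}$. Let $\sigma_j\le\ell_j$ be the sum of $w$ over the pickups of vehicle $j$, and put

$$\theta_j=1+\frac{\sigma_j}{2\pi_j}\in[1,2/\mu).$$

For $0\le\nu\le\lfloor L/k\rfloor$, the *class* $C_\nu$ consists of the vehicles with $2^{k\nu}\le\theta_j<2^{k(\nu+1)}$. Let $P_\nu$ be its total profit, and let

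$$h_\nu=1+\frac{\beta}{k\mu\,2^{k\nu}} .$$

**Lemma 6.** *For every $\nu$, $OPT_k\ge P_\nu/(2400h_\nu)$.*

*Proof.* Write $C=C_\nu$, $h=h_\nu$ and $\theta=2^{k\nu}$. Put $p_0=1/600$, $p=p_0/h$ and $\delta=2^{-k-6}$. From now on, "pickup" means a pickup of a member of $C$, although $a$ still counts earlier pickups of all classes.

*Bids.* For each pickup, define a target $t$, a bid size $A$ and a probability $y$ by

$$t=x+\frac w2,\qquad A=\max\Big\{t,\ \min\Big\{\mu\theta,\ x+\frac a2\Big\}\Big\},\qquad y=\frac tA .$$

Then $x\le A\le x+a/2$, and $y<1$ implies $A\le\mu\theta$.

Call the pickup *heavy* if $x\ge a$, and *light* otherwise. A heavy pickup has $w=a$, $A=t$ and $y=1$. A light pickup has $w=x$, $t=3x/2$ and

$$y\le\frac{3x}{2\mu\theta}+\frac{3x}{x+a}.\tag{5}$$

Activate each member of $C$ independently with probability $p$. An active vehicle places each of its bids with probability $y$. Different vehicles act independently, but each correlates its own bids as follows. While two of its probabilities are fractional, it moves them in opposite directions, preserving $\sum yA$, until one becomes 0 or 1. It chooses the direction at random so that the expected change is zero. It decides the last fractional bid, if any, by a coin.

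Thus the total bid $Y_j$ of an active vehicle is a mixture of random variables, each having mean $\ell_j+\sigma_j/2$ and at most two values, at distance at most $\mu\theta$.

*Allocation.* At a fixed site, let $W$ be the sum of $w$ over its pickups. Call a pickup *early* if $x+a\le\delta W$, and reject its bid. Rank the other placed bids with the heavy ones first, from latest to earliest, followed by the light ones in any fixed order. Accept the first $k$, or all of them if there are fewer.

An accepted bid is offered $A$ if the bids placed before it in time order total at most $a/2$. Otherwise, it is *obstructed* and is offered $x$.

Condition (3) follows by induction in time order. After an unobstructed accepted bid, the total offered is at most $a/2+A\le a+x$. In every other case, we add at most $x$ to a total of at most $a$. So we obtain a $k$-solution.

*Losses.* Let $Z_j$ be the total offered to $j$, and put $\Lambda_j=Y_j-Z_j$. We bound four sources of loss at a fixed site. The expected loss of a pickup is always conditioned on its own vehicle being active.

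(i) *Obstruction.* The earlier bids have expected total at most $3pa/2$. By Markov's inequality, they exceed $a/2$ with probability at most $3p$. Both types of pickup satisfy $y(A-x)\le3w/2$. The expected loss is at most $4.5p_0w$.

(ii) *Early pickups.* Their sizes total at most $\delta W$, so their expected losses total at most $3\delta W/2$.

(iii) *Rejection of other heavy bids.* The value $x+a$ at least doubles from one heavy pickup to the next. The last heavy pickup has $a=w\le W$. Hence a heavy pickup followed by $s\ge1$ other heavy pickups satisfies

$$A\le x+a\le2^{1-s}W.\tag{6}$$

If it is not early, it is rejected only if $k$ of those $s$ vehicles are active. The total expected loss is at most

$$\sum_{s\ge k}2^{1-s}W\binom skp^k=4p^kW\le8p_0\,2^{-k}W .$$

(iv) *Rejection of other light bids.* By (6), at most $k+8$ heavy pickups are not early. The light pickups have total size at most $W$. Thus, over those that are not early,

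$$\sum\frac x{x+a}\le\int_0^W\frac{dz}{\max\{z,\delta W\}}=1+(k+6)\ln2 .$$

By (5), the sum of $y$ over all pickups that are not early is at most

$$k+8+3\big(1+(k+6)\ln2\big)+\frac{3\beta}{2\mu\theta}\le29kh .$$

The expected number of competing bids is therefore at most $29p_0k$. By Markov's inequality, a light bid that is not early is rejected with probability at most $29p_0$. Its expected loss is at most $43.5p_0w$.

Now sum over the sites. Losses (i) and (iv) cost vehicle $j$ at most $48p_0\sigma_j$, and $\sigma_j/\theta_j\le2\pi_j$. For (ii) and (iii), we use $\theta_j\ge\theta$ and

$$\sum_{\text{sites}}W=\sum_{j\in C}\sigma_j\le2^{k+1}\theta P_\nu .$$

We obtain

$$\sum_{j\in C}\frac{\mathbb E[\Lambda_j\mid j\text{ active}]}{\theta_j}\le\Big(96p_0+\frac3{64}+16p_0\Big)P_\nu\le\frac{P_\nu}4 .\tag{7}$$

*Profit.* For an active vehicle, put $\tilde Y_j=c_j+(Y_j-c_j)/\theta_j\ge0$. This is a mixture of random variables, each having mean $\ell_j$ and at most two values, at distance at most $\mu$. Lemma 1 with $\lambda=1$ gives

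$$\mathbb E[\varphi_j(\tilde Y_j)\mid j\text{ active}]\ge\pi_j-\mu\ell_j/4\ge\pi_j/2 .$$

The function $\varphi_j$ is nondecreasing, 1-Lipschitz and zero on $[0,c_j]$. Hence

$$\varphi_j(Z_j)\ge\varphi_j\Big(c_j+\frac{Z_j-c_j}{\theta_j}\Big)\ge\varphi_j(\tilde Y_j)-\frac{\Lambda_j}{\theta_j}.$$

By (7), the expected total profit is at least $p(P_\nu/2-P_\nu/4)=P_\nu/(2400h)$. $\square$

Summing $P_\nu\le2400h_\nu OPT_k$ over the classes gives, for every $k$,

$$G_k^{MVS}(\beta,\mu)\le4800\sum_\nu h_\nu\le4800\Big(1+\frac Lk+\frac{2\beta}{k\mu}\Big).\tag{8}$$

The terms $L$ and $\beta/\mu$ add rather than multiply because $h_\nu-1$ decreases geometrically.

### 3.3 The lower bound

**Lemma 7.** *For all $k\ge1$, $\beta>0$ and $0<\mu<1$, $G^{MVS}_k(\beta,\mu)\ge1+L/(1536k)$.*

*Proof.* Put $S=\lfloor L\rfloor\ge L/2$, $N=\lceil2k/S\rceil$ and $m=NS\ge2k$. Use the construction of Section 2, with $x_1\le\dots\le x_m$ consisting of $N$ copies of each number

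$$2^s\mu/8,\qquad s=0,\dots,S-1 .$$

All these numbers lie in $[\mu/8,1/8]$. Let $b_j=x_1+\dots+x_j$ and $t_j=b_j/b_m$. The pool has produced exactly $b_j$ by local time $t_j$, so the reference solution is feasible.

Take any $k$-solution and delete the vehicles of zero nominal profit. At each store that is still visited, designate one visitor as its *keeper*. Let $V$ be the number of stores without a keeper, and let $E$ be the number of remaining vehicles that are not keepers. By (A), exactly $m-V+E$ vehicles remain, so $E\le V$.

Let $y_j$ be the amount that keeper $j$ takes from the pool, and let $\rho_j$ be the fraction of pool sites that it visits. Both are zero if store $j$ has no keeper. We have $\sum_j\rho_j\le k$. Define the *deficit* $d_j=(x_j-y_j)^+$. Keeper $j$ has nominal profit at most $\mu-d_j$.

*Few visits force deficits.* By (B), keepers $1,\dots,j$ take at most $\rho_jb_j$ from the pool sites visited by keeper $j$. They take at most $(1-\rho_j)b_{j-1}$ from the other pool sites. Therefore

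$$\sum_{i\le j}d_i\ge b_j-\sum_{i\le j}y_i\ge(1-\rho_j)x_j .$$

Divide by $x_j$ and sum over $j$. Since $\sum_{j\ge i}1/x_j\le2N/x_i$, we get

$$\sum_i\frac{d_i}{x_i}\ge\frac{m-k}{2N}\ge\frac m{4N}.\tag{9}$$

*Deficits cost profit.* Put $\Delta=m\mu-\Pi$, and let $d^*$ be the total deficit of the stores that have keepers. Adding the bounds on the individual nominal profits gives

$$\Delta\ge\mu(V-E)+d^*.\tag{10}$$

The instance supplies $m$ in total, and each store without a keeper leaves at least $7/8$ uncollected. Thus $\Pi\le m-7V/8-(m-V+E)(1-\mu)$, that is,

$$\Delta\ge7V/8-(1-\mu)(V-E).\tag{11}$$

Adding $1-\mu$ times (10) to $\mu$ times (11) gives $\Delta\ge7\mu V/8$. Also, (10) gives $\Delta\ge d^*$. A store without a keeper has $d_j/x_j=1$, and every $x_j$ is at least $\mu/8$. By (9),

$$\Delta\ge\frac12\Big(\frac{7\mu V}8+d^*\Big)\ge\frac\mu{16}\sum_j\frac{d_j}{x_j}\ge\frac{m\mu}{64N}.$$

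If $k\ge S/10$, then $N\le12k/S$. Hence $G_k^{MVS}\ge1+S/(768k)$, as required.

Suppose now that $k<S/10$. Then $N=1$, $m=S$, $\mu\le2^{-10}$ and $b_j<2x_j$. In particular, the pool supplies less than $1/4$. A vehicle visiting no store carries less than $1-\mu$. Two vehicles visiting the same store carry less than $5/4<2(1-\mu)$ together. So every remaining vehicle is a keeper.

For $j\ge4$ we have $x_j\ge\mu$, and keeper $j$ has nominal profit at most

$$\mu-d_j\le\mu\Big(1-\frac{d_j}{x_j}\Big)\le\frac{\mu y_j}{x_j}\le\frac{\mu\rho_jb_j}{x_j}\le2\mu\rho_j .$$

Hence $\Pi\le(3+2k)\mu\le5k\mu$, and $G_k^{MVS}\ge S/(5k)\ge1+S/(10k)$. $\square$

We now collect the bounds. Lemmas 3 and 7, together with (1), give

$$G_k^{MVS}(\beta,\mu)\ge1+\max\Big\{\frac{\beta}{4k\mu},\frac L{1536k}\Big\}.$$

For $k\ge60L$, Lemma 5 matches this up to a constant factor in the second term. For $k<60L$, so does (8), because then $1<60L/k$. This yields our main result.

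**Theorem 2.** *There are absolute constants $K_1,K_2>0$ such that, for every integer $k\ge1$, every $\beta>0$ and every $0<\mu<1$,*

$$1+K_1\,\frac{\beta/\mu+\log_2(2/\mu)}k\ \le\ G_k^{MVS}(\beta,\mu)\ \le\ 1+K_2\,\frac{\beta/\mu+\log_2(2/\mu)}k .$$

Solving $G_k\le1/(1-\varepsilon)$ for $k$ in the two theorems answers the question in the title.

**Corollary 1.** *Let $0<\varepsilon\le1/2$. The least $k$ such that $OPT_k\ge(1-\varepsilon)OPT$ on every $(\beta,\mu)$-instance is*

$$\Big\lceil\frac{\beta}{4\mu\varepsilon}\Big\rceil\ \text{ for MPRP-M},\qquad\Theta\Big(\frac{\beta/\mu+\log(2/\mu)}{\varepsilon}\Big)\ \text{ for MPRP-MVS}.$$

## 4 Conclusions and Future Work

We have determined the worst-case cost of limiting the number of vehicles per site, in terms of site size and margin. The answer is exact for constant supplies, and tight up to constant factors for linearly growing supplies.

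The upper bounds use only the triangle inequality, so they hold in every metric. The one for growing supplies uses feasibility only through (3), so it holds for arbitrary nondecreasing supply functions. Linear growth on a line is therefore already the worst case, up to constants.

We have not optimized the constants in Theorem 2. It would be interesting to find the leading constant of $G_1^{MVS}$ for vanishingly small sites as $\mu\to0$. Our lower bounds also use short time windows and large fleets. How much smaller the ratios become when all windows are long remains open.
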